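\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\grad}{\nabla}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of the Gradient Method with an Armijo-Wolfe Line Search
on the\\ Nonsmooth Functions of Asl and Overton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asl and Overton proved that the gradient method with any Armijo-Wolfe line
search converges to a non-optimal point of
$f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$ whenever a certain constant $\tau$,
determined by $a$, $n$ and the Armijo parameter, is positive. We observe that
the iteration is exactly the gradient method for the absolute value function
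of one variable, with Armijo parameter $\tau$. Their theorem then follows from
a single chain of inequalities. The same reduction shortens their analysis of
a bracketing line search for $\tau\le0$, and determines all the initial points
from which the method fails. In particular, $f(x_k)\to-\infty$ from almost
every initial point when $\tau<0$, which they had proved for $\tau\le-1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The gradient method can be run on a nonsmooth function for as long as its
iterates avoid the points where the gradient does not exist. Its steps are
commonly required to satisfy the conditions of Armijo \cite{Arm66} and Wolfe
\cite{Wol69}, which were designed for smooth problems. Without smoothness,
these conditions do not prevent the iterates from stalling at a point that is
not a minimizer, even if the function is convex.

Classical examples of stalling, built with exact line searches in mind, are
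due to Wolfe \cite{Wol75} and to Hiriart-Urruty and Lemar\'echal \cite{HUL93}.
Lewis and Overton \cite{LO13} illustrated the effect with a particular inexact
line search, using a two-variable instance of the function
\begin{equation}\label{fdef}
   f(x)=a|x^{(1)}|+\sum_{i=2}^{n}x^{(i)},
\end{equation}
which is convex and has no lower bound. Asl and Overton \cite{AO20} showed
that the behavior of the method on \eqref{fdef} is governed by
\begin{equation}\label{taudef}
   \tau=\frac{c_1(a^2+n-1)-(n-1)}{a^2},
\end{equation}
where $c_1$ is the Armijo parameter. Their main theorem says that if $\tau>0$,
then for every Armijo-Wolfe line search and every $x_0$ with $x_0^{(1)}\ne0$,
the iterates converge to a point of the hyperplane $x^{(1)}=0$. For the
bracketing line search of \cite{LO13} and almost every $x_0$, they proved that
the same happens if $\tau=0$, while $f(x_k)\to-\infty$ if $\tau\le-1/2$. They
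studied the range $-1/2<\tau<0$ by experiment. Later work on \eqref{fdef}
concerns other algorithms, among them memoryless BFGS \cite{AO21,AO26} and
coordinate-wise backtracking \cite{Tru20}, and we know of no second proof of
the main theorem.

Our proof starts from an interpretation of $\tau$: it is the Armijo parameter
that is left for the term $a|x^{(1)}|$ once the linear part of $f$ has been
cancelled. After this cancellation the problem has one variable, and the
values of $f$ play no further role. The method stalls on $f$ because it
succeeds in minimizing $|x^{(1)}|$ with steps of finite total length.

Section~\ref{sec:any} proves the main theorem of \cite{AO20}.
Section~\ref{sec:bracket}, which is not needed for that proof, treats the
bracketing line search for all $\tau\le0$. Neither section relies on any cited
result. Section~\ref{sec:relation} compares the arguments with earlier ones,
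and Section~\ref{sec:conclusion} concludes.

\section{Convergence Results for an Arbitrary Armijo-Wolfe Line Search}
\label{sec:any}

Fix $0<c_1<c_2<1$. At an iterate $x_k$ with $x_k^{(1)}\neq0$, the search
direction is
\[
   d_k=-\grad f(x_k)=-\big(a\,\sgn(x_k^{(1)}),1,\ldots,1\big)^T,
   \qquad \|d_k\|^2=a^2+n-1,
\]
and the Armijo and Wolfe conditions on a step $t>0$ read
\begin{align*}
 A(t):&\quad f(x_k+td_k)\le f(x_k)-c_1t\|d_k\|^2,\\
 W(t):&\quad \grad f(x_k+td_k)\text{ exists and }
        \grad f(x_k+td_k)^Td_k\ge-c_2\|d_k\|^2.
\end{align*}
Throughout the paper we work in the setting of \cite{AO20}.

\begin{assumption}\label{as:any}
The function $f$ is given by \eqref{fdef}, with $n\ge2$ and $a\ge\sqrt{n-1}$.
The initial point has $x_0^{(1)}\ne0$. For all $k\ge0$,
$x_{k+1}=x_k+t_kd_k$, where $A(t_k)$ and $W(t_k)$ hold.
\end{assumption}

Put $u_k=|x_k^{(1)}|/a$. Then $u_{k+1}=|u_k-t_k|$, and $u_k>0$ because
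$\grad f(x_k)$ exists.

\begin{lemma}\label{lem:reduce}
For $t>0$,
\[
   A(t)\iff |u_k-t|\le u_k-\tau t,
   \qquad\qquad
   W(t)\iff t>u_k.
\]
\end{lemma}

\begin{proof}
By \eqref{fdef},
\begin{equation}\label{ray}
   f(x_k+td_k)-f(x_k)=a^2\big(|u_k-t|-u_k\big)-(n-1)t.
\end{equation}
Substituting in $A(t)$ and dividing by $a^2$ gives the first equivalence. The
second holds because the slope of \eqref{ray} is $-\|d_k\|^2$ for $t<u_k$, is
undefined at $t=u_k$, and is $a^2-(n-1)\ge0$ for $t>u_k$.
\end{proof}

These are the Armijo and Wolfe conditions for $|\cdot|$ at the point $u_k$,
with $\tau$ in place of $c_1$. We can now prove the main theorem.

\begin{theorem}[Asl and Overton]\label{thm:main}
If $\tau>0$, then $x_k$ converges to a point $\bar x$ with $\bar x^{(1)}=0$.
\end{theorem}

\begin{proof}
For every $N\ge1$, the Wolfe condition and then the Armijo condition give
\begin{equation}\label{chain}
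   \sum_{k<N}u_k\;<\;\sum_{k<N}t_k\;\le\;\sum_{k<N}\frac{u_k-u_{k+1}}{\tau}
   \;\le\;\frac{u_0}{\tau}.
\end{equation}
As $\sum t_k<\infty$ and $\|d_k\|$ is constant, $x_k$ has a limit $\bar x$.
As $\sum u_k<\infty$, we have $\bar x^{(1)}=0$.
\end{proof}

In \cite{AO20}, Theorem~\ref{thm:main} is reached through the following
statement (Theorem~2 there), which is valid for either sign of $\tau$. We did
not need it above, but it is quickly recovered.

\begin{corollary}\label{cor:equiv}
With $S_N=\sum_{k<N}t_k$, we have
\begin{equation}\label{twosided}
  c_1(a^2+n-1)S_N\le f(x_0)-f(x_N)\le(n-1)S_N+a|x_0^{(1)}|.
\end{equation}
Moreover, the following are equivalent:
{\rm(i)} $S_N$ is bounded;
{\rm(ii)} $x_k$ converges to a point $\bar x$ with $\bar x^{(1)}=0$;
{\rm(iii)} $f(x_k)$ is bounded below.
\end{corollary}

\begin{proof}
Summing $A(t_k)$ over $k<N$ gives the first inequality. Summing \eqref{ray} at
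$t=t_k$ and using $u_N>0$ gives the second. Since $\|d_k\|$ is constant and
$u_k<t_k$, (i) implies (ii). By continuity (ii) implies (iii), and by the
first inequality (iii) implies (i).
\end{proof}

We say that the method \emph{fails} when these conditions hold. Otherwise the
decreasing sequence $f(x_k)$ tends to $-\infty$, and the method
\emph{succeeds}.

As shown in \cite[Theorem~5]{AO20}, the hypothesis $\tau>0$ cannot be relaxed.
Indeed, Assumption~\ref{as:any} gives $\tau\ge2c_1-1>-1$. If $\tau\le0$, the
step $t_k=2u_k/(1+\tau)$ satisfies both conditions of Lemma~\ref{lem:reduce},
the first with equality. With these steps $u_{k+1}=u_k-\tau t_k\ge u_k$, so
$t_k>u_0$ for all $k$ and the method succeeds.

\section{Further Results for the Bracketing Line Search}\label{sec:bracket}

The line search of \cite{LO13}, which is Algorithm~1 of \cite{AO20}, starts
with $\alpha=0$, $\beta=+\infty$ and $t=1$. If $A(t)$ is violated, it sets
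$\beta=t$. If only $W(t)$ is violated, it sets $\alpha=t$. If both conditions
hold, it returns $t$. After a rejection, the next trial step is
$(\alpha+\beta)/2$ if $\beta$ is finite and $2\alpha$ if not.
Theorem~\ref{thm:main} covers $\tau>0$, so in this section we add the
following assumption.

\begin{assumption}
We have $\tau\le0$, and each $t_k$ is returned by the bracketing line search.
\end{assumption}

Put $\theta=(1+\tau)/2\in(0,1/2]$. The inequality $u_k-t\le u_k-\tau t$ is
automatic, so Lemma~\ref{lem:reduce} shows that $A(t)$ is equivalent to
$\theta t\le u_k$. The acceptable steps therefore form the interval
$(u_k,u_k/\theta]$. By a power of two we mean $2^i$ with $i\in\mathbb{Z}$.

\begin{lemma}\label{lem:steps}
The line search terminates, and $t_k$ is a power of two. Furthermore:
\begin{enumerate}
\item[\rm(1)] if $h\le1$ is a power of two, then $t_k<h$ if and only if
      $u_k<\theta h$;
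\item[\rm(2)] if $t_k>1$ and $u_k$ is not an integer, then $t_{k+1}<t_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u_k/\theta\ge2u_k$, neither a doubling nor a halving can jump over
$(u_k,u_k/\theta]$. So, starting from $t=1$, the search either only doubles or
only halves until $t$ lies in this interval.

(1) If $t_k<h$, then $h$ was tried and $A(h)$ was violated, so $u_k<\theta h$.
The converse follows from $\theta t_k\le u_k$.

(2) The integer $t_k/2$ was tried and $W(t_k/2)$ was violated, so $u_k>t_k/2$.
Hence $u_{k+1}=t_k-u_k<t_k/2$, and the next search cannot double beyond
$t_k/2$.
\end{proof}

Let $\delta(z)$ be the distance from $z$ to the nearest integer. If $h$ is a
power of two, every step of size at least $h$ is an integer multiple of $h$.
Since $u_{k+1}=t_k-u_k$, it follows that
\begin{equation}\label{invariant}
   \delta(u_k/h)=\delta(u_0/h)\qquad\text{whenever }t_0,\ldots,t_{k-1}\ge h.
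\end{equation}
This allows us to read the outcome directly from the initial point.

\begin{theorem}\label{thm:criterion}
The method fails if and only if
\begin{equation}\label{criterion}
   0<\delta(2^ju_0)<\theta\qquad\text{for all integers }j\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the method fails, so that $t_k\to0$. Given $h=2^{-j}$, let $k$ be
the first index with $t_k<h$. By Lemma~\ref{lem:steps}(1),
$0<u_k/h<\theta\le1/2$. By \eqref{invariant}, $\delta(2^ju_0)=u_k/h$. This
proves \eqref{criterion}.

Conversely, assume \eqref{criterion}. A strictly decreasing sequence of powers
of two is summable, so it suffices to prove by induction that $t_{k+1}<t_k$.
Suppose that $t_0>\cdots>t_k$, and put $h=t_k$. If $h>1$, then
$\delta(u_k)=\delta(u_0)>0$ by \eqref{invariant}, and Lemma~\ref{lem:steps}(2)
applies. If $h\le1$, then $\theta\le u_k/h<1$ because $h$ was accepted, while
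$\delta(u_k/h)<\theta$ by \eqref{invariant} and \eqref{criterion}. This forces
$u_{k+1}/h=1-u_k/h<\theta$, and Lemma~\ref{lem:steps}(1) gives $t_{k+1}<h$.
\end{proof}

\begin{corollary}\label{cor:cases}
\leavevmode
\begin{enumerate}
\item[\rm(1)] If $\tau=0$, the method fails exactly when $u_0$ is not a dyadic
      rational, and hence for almost every $x_0$.
\item[\rm(2)] If $\tau<0$, the method succeeds for almost every $x_0$.
\item[\rm(3)] The method succeeds for every $x_0$ with $x_0^{(1)}\ne0$ if and
      only if $\tau\le-1/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) For $\theta=1/2$, condition \eqref{criterion} says that $2^{j+1}u_0$ is
never an integer.

(2) Choose $m$ with $2^{-m}\le1/2-\theta$. Suppose that the binary expansion
of the fractional part of $u_0$ contains the block $10\cdots0$ of length $m$.
Then some $2^ju_0$ with $j\ge0$ has fractional part in $[1/2,1/2+2^{-m}]$,
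which violates \eqref{criterion}. Almost every $u_0$ contains this block: the
numbers in $[0,1)$ whose first $M$ disjoint blocks of length $m$ all differ
from it form a set of measure $(1-2^{-m})^M$, which tends to zero.

(3) Note that $\tau\le-1/3$ means $\theta\le1/3$. If $\theta>1/3$, then
$u_0=1/3$ satisfies \eqref{criterion}. Now let $\theta\le1/3$. We have
$\delta(2z)=\min\{2\delta(z),1-2\delta(z)\}$, and the second term exceeds
$1/3$ when $\delta(z)<1/3$. So \eqref{criterion} would give
$\delta(2^ju_0)=2^j\delta(u_0)\to\infty$, which is impossible.
\end{proof}

For $\tau\le-1/2$, Asl and Overton also identified the eventual steps
\cite[Corollary~10]{AO20}. This too follows from Lemma~\ref{lem:steps}.

\begin{corollary}\label{cor:unit}
If $\tau\le-1/2$ and $u_0$ is not an integer, then $t_k=1$ for all large $k$.
\end{corollary}

\begin{proof}
By \eqref{invariant} and Lemma~\ref{lem:steps}(2), some step is at most $1$.
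So are all later ones, since $t_k\le1$ implies $u_{k+1}<1$. If $t_k<1$, we use
Lemma~\ref{lem:steps}(1) twice, with $h=2t_k$ and $\theta\le1/4$. First,
$u_k<\theta h\le t_k/2$. Hence $u_{k+1}>t_k/2\ge\theta h$, and so
$t_{k+1}\ge2t_k$. Thus a step smaller than $1$ leads to an index $k$ with
$t_{k-1}\le1/2$ and $t_k=1$. There $\theta\le u_k<1/2$, so both $u_k$ and
$1-u_k$ lie in $[\theta,1)$, where the unit step is accepted. The sequence
then alternates between these two values.
\end{proof}

\section{Relationship with Earlier Arguments}\label{sec:relation}

The original proof of Theorem~\ref{thm:main} consists of Lemma~1, Theorem~2
and Corollary~3 of \cite{AO20}. It establishes the two bounds
\eqref{twosided}, compares them to bound $S_N$, and deduces that $f(x_N)$ is
bounded below. It then treats the first coordinate by means of its alternating
sign, and the other coordinates by monotonicity and the bound on $f(x_N)$. The
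chain \eqref{chain} takes the place of all these stages, using each line
search condition once.

That proof is already short, so the saving is necessarily modest, and the two
arguments share some ingredients. Both telescope the Armijo condition, and the
bound $S_N\le u_0/\tau$ is implicit in \eqref{twosided}. The Wolfe half of
Lemma~\ref{lem:reduce} is part of \cite[Lemma~1]{AO20}. For steps satisfying
the Wolfe condition, the Armijo half is equivalent to \cite[Lemma~4]{AO20},
which is used there for $\tau\le0$. Convergence is deduced from finite path
length in \cite[Section~2]{AO26}, for memoryless BFGS. Truong
\cite[Section~0.3.1]{Tru20} suggested on heuristic grounds that backtracking
steps for $a|x|+y$ resemble those for $|x|$. Lemma~\ref{lem:reduce} makes such
a comparison exact by changing the Armijo parameter.

The saving is larger for the bracketing line search. Lemma~\ref{lem:steps}
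retains what we need from the explicit step computations in
\cite[Lemma~6, Theorems~7 and~8]{AO20}. The invariant \eqref{invariant} then
decides between success and failure for all $\tau\le0$ at once, where
\cite{AO20} gives separate arguments for $\tau=0$ and $\tau\le-1/2$. To our
knowledge, Theorem~\ref{thm:criterion} and its consequences for $-1/2<\tau<0$
are new. Binary expansions were used earlier by Lewis and Overton
\cite[Section~5.1]{LO13} to analyze BFGS on the absolute value function.
Condition \eqref{criterion} requires an orbit of the map $z\mapsto2z\bmod1$ to
avoid an interval centered at $1/2$. Such orbits have been studied in depth,
and the threshold $1/3$ is well known in that setting; see \cite{GS15} and the
references there.

\section{Concluding Remarks}\label{sec:conclusion}

How quickly does the method stall when $\tau>0$? Lemma~\ref{lem:reduce} gives
$u_{k+1}<(1-\tau)u_k$, and \eqref{chain}, started at iteration $k$, gives
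$\|x_k-\bar x\|\le\|d_0\|u_k/\tau$. So convergence to the non-optimal point
is at least linear, whatever the line search.

For small negative $\tau$, Asl and Overton observed failures in experiments
with a cap on the number of bisections, and suggested that limited precision
might be the cause. Our results support that explanation. In exact arithmetic,
the first half of the proof of Theorem~\ref{thm:criterion} shows that a step
below $2^{-J}$ can occur only if the inequalities \eqref{criterion} hold for
$0\le j\le J$. For $\tau<0$ and a normally distributed initial point, the
probability of this event tends to zero as $J\to\infty$, by
Corollary~\ref{cor:cases}(2). True failures do exist for $-1/3<\tau<0$, but
only from a set of initial points of measure zero.

\begin{thebibliography}{HUL93}

\bibitem[AO20]{AO20}
A.~Asl and M.~L. Overton.
Analysis of the gradient method with an Armijo--Wolfe line search on a class
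of non-smooth convex functions.
\emph{Optim. Methods Softw.}, 35(2):223--242, 2020.
Results are numbered here as in arXiv:1711.08517.

\bibitem[AO21]{AO21}
A.~Asl and M.~L. Overton.
Analysis of limited-memory BFGS on a class of nonsmooth convex functions.
\emph{IMA J. Numer. Anal.}, 41(1):1--27, 2021.

\bibitem[AO26]{AO26}
A.~Asl and M.~L. Overton.
Memoryless BFGS on a nonsmooth convex function: two new results.
arXiv:2611.10284, 2026.

\bibitem[Arm66]{Arm66}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial
derivatives.
\emph{Pacific J. Math.}, 16(1):1--3, 1966.

\bibitem[GS15]{GS15}
P.~Glendinning and N.~Sidorov.
The doubling map with asymmetrical holes.
\emph{Ergodic Theory Dynam. Systems}, 35, 2015. arXiv:1302.2486.

\bibitem[HUL93]{HUL93}
J.-B. Hiriart-Urruty and C.~Lemar\'echal.
\emph{Convex Analysis and Minimization Algorithms I}.
Springer, Berlin, 1993.

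\bibitem[LO13]{LO13}
A.~S. Lewis and M.~L. Overton.
Nonsmooth optimization via quasi-Newton methods.
\emph{Math. Program.}, 141:135--163, 2013.

\bibitem[Tru20]{Tru20}
T.~T. Truong.
Coordinate-wise Armijo's condition: general case.
arXiv:2003.05252, 2020.

\bibitem[Wol69]{Wol69}
P.~Wolfe.
Convergence conditions for ascent methods.
\emph{SIAM Rev.}, 11:226--235, 1969.

\bibitem[Wol75]{Wol75}
P.~Wolfe.
A method of conjugate subgradients for minimizing nondifferentiable functions.
\emph{Math. Programming Stud.}, 3:145--173, 1975.

\end{thebibliography}

\end{document}
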